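\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cond}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\wh}{\widehat}

\title{Optimal Statistical Query Bounds for Robust Estimation\\ of High-Dimensional Gaussians}
\author{Claude}
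\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Statistical Query (SQ) complexity of estimating an $n$-dimensional Gaussian from a distribution that is $\eps$-close to it in total variation. For estimating the mean to error $O(\eps)$, Diakonikolas, Kane and Stewart showed that the exponent of $n$ is $\Omega(\log^{1/4}(1/\eps))$ and $O(\log^{1/2}(1/\eps))$. We raise their lower bound to $\Omega(\log^{1/2}(1/\eps))$. More generally, we show that the exponent for error $\delta$ is $\Theta(\eps\sqrt{\log(1/\eps)}/\delta)$. For estimating the covariance in spectral norm it is $\Theta(\sqrt{\eps\log(1/\eps)/\delta})$. The matching algorithms incur only a further $\poly(1/\eps)$ factor in running time.

For the mean we also find the exact exponents and the leading constant of the error. For every integer $r\ge1$ and every $\alpha\in(r,r+1)$, the least error attainable with polynomially many queries of tolerance $n^{-\alpha}$ is $(1+o(1))\,\eps\sqrt{2\ln(1/\eps)}/\lambda_r$ as $\eps\to0$. Here $\lambda_r\in[r-\pi/4,\,r-1/2]$ is the best constant in a Bernstein inequality for nonnegative polynomials.
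\end{abstract}

\section{Introduction}

\subsection{Background and Overview}

In robust estimation, the input distribution $D$ on $\R^n$ is within total variation distance $\eps$ of an unknown Gaussian, and the goal is to recover the parameters of that Gaussian. Throughout the paper $\eps$ is smaller than an absolute constant, and
\[
L=\sqrt{2\ln(1/\eps)} .
\]
Without computational limits, the mean of $N(\mu,I)$ and the covariance of $N(0,\Sigma)$ can both be estimated to error $O(\eps)$. Polynomial-time estimators first appeared in~\cite{DKKLMS16,LRV16}. Those of~\cite{DKKLMS16} have error $O(\eps L)$ for the mean and $O(\eps L^2)$ for the covariance.

\paragraph{Known SQ Bounds.}
A Statistical Query algorithm~\cite{Kea98,FGRVX17} sees $D$ only through expectations of bounded functions, each reported up to an additive tolerance. Diakonikolas, Kane and Stewart~\cite{DKS17} proved two main lower bounds in this model, one for Gaussian mixtures and one for robust estimation. Our subject is the second. It states that estimating the mean to error $O(\eps L/m^2)$ takes either $2^{n^{\Omega(1)}}$ queries or tolerance $O(n)^{-m/6}$~\cite[Theorems 1.2 and 5.1]{DKS17}. The same holds for the covariance at spectral error $O(\eps L^2/m^4)$~\cite[Section 5.2]{DKS17}.

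At error $O(\eps)$, these bounds give complexity $n^{\Omega(\log^{1/4}(1/\eps))}$. The same paper gives a mean estimator with error $O(\eps)$ and running time
\begin{equation}\label{eq:old}
n^{O(\sqrt{\log(1/\eps)})}+2^{\log(1/\eps)^{O(\sqrt{\log(1/\eps)})}} .
\end{equation}
The two exponents of $n$ are quadratically apart. We know of no later work that narrows this gap.

\begin{question}\label{q:main}
What is the exponent of $n$ in the SQ complexity of robustly learning a Gaussian to a given error?
\end{question}

\subsection{Our Results}

We answer Question~\ref{q:main} up to a constant factor for both problems. For the mean, we answer it exactly when the exponent is bounded. The letters $c$ and $C$ denote positive absolute constants.

\paragraph{Unknown Mean.}
Our main result is the following lower bound. Theorem~\ref{thm:lb} is the formal version.

\begin{theorem}[SQ Lower Bound for the Mean]\label{thm:intro-lb}
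Let $1\le m\le L$ and $n\ge C\ln(1/\eps)$. An SQ algorithm that robustly estimates the mean of $N(\mu,I)$ to error $c\eps L/m$ with $Q$ queries needs tolerance at most
\[
\left(\frac{C(m+\ln Q)}{n}\right)^{(m+1)/2}.
\]
In particular, error $O(\eps)$ requires $2^{\Omega(\sqrt n)}$ queries or tolerance $n^{-\Omega(\sqrt{\log(1/\eps)})}$.
\end{theorem}

This improves~\cite{DKS17} in two ways. The error ruled out grows from $\eps L/m^2$ to $\eps L/m$. The exponent of the tolerance becomes $(m+1)/2$, whereas the generic bound of~\cite[Proposition 3.3]{DKS17} never exceeds $(m+1)/4$. Neither improvement can be pushed further. For the first, this follows from our algorithm (Theorem~\ref{thm:alg}).

\begin{theorem}[SQ Algorithm for the Mean]\label{thm:intro-alg}
For every even $m$ with $2\le m\le L$, an SQ algorithm robustly estimates the mean to error $C\eps L/m$ in time $n^{O(m)}\poly(1/\eps)$, using tolerance $\eps^2(n\ln(en))^{-m/2}$.
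\end{theorem}

Hence, for $C\eps\le\delta\le c\eps L$ and $n\ge\ln^2(1/\eps)$, error $\delta$ has SQ complexity $n^{\Theta(\eps L/\delta)}$, up to a $\poly(1/\eps)$ factor. At $\delta=O(\eps)$ the doubly exponential term in~\eqref{eq:old} disappears. Answering each query from fresh samples gives an ordinary estimator with $n^{O(m)}\poly(1/\eps)$ samples and time.

\paragraph{Unknown Covariance.}
Theorems~\ref{thm:lb} and~\ref{thm:alg} also settle the covariance problem, where the error ruled out grows from $\eps L^2/m^4$ to $\eps L^2/m^2$.

\begin{theorem}[SQ Bounds for the Covariance]\label{thm:intro-cov}
Let $m$ be even with $C\le m\le L$, and let $n\ge C\ln^2(1/\eps)$. Consider robust estimation of $N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq2I$. Spectral error $c\eps L^2/m^2$ is subject to the lower bound of Theorem~\ref{thm:intro-lb}. Spectral error $C\eps L^2/m^2$ is attainable with the resources of Theorem~\ref{thm:intro-alg}.
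\end{theorem}

\paragraph{Exact Exponents and Constants.}
For an integer $r\ge1$, let
\begin{equation}\label{eq:lambda}
\lambda_r=\max\{p'(0):\ \deg p\le 2r,\ \ p\ge0\text{ on }\R,\ \ p\le1\text{ on }[-1,1]\}.
\end{equation}
Lemma~\ref{lem:lambda} shows that $\lambda_1=1/2$ and $r-\pi/4\le\lambda_r\le r-1/2$. Let $\mathrm{err}_\alpha(\eps)$ be the infimum of the errors to which the mean can be robustly estimated, for all large $n$, with $n^{O(1)}$ queries of tolerance $n^{-\alpha}$.

\begin{theorem}[Exact Tradeoff for the Mean]\label{thm:intro-sharp}
For every integer $r\ge1$ and every $\alpha\in(r,r+1)$,
\[
\lim_{\eps\to0}\ \frac{\mathrm{err}_\alpha(\eps)}{\eps\sqrt{2\ln(1/\eps)}}=\frac1{\lambda_r}.
\]
The upper bound is attained in time $n^{O(r)}\poly(1/\eps)$. The lower bound holds even with $\exp(n^{\beta})$ queries, for any fixed $0<\beta<1-\alpha/(r+1)$.
\end{theorem}

To leading order, then, the best error is a step function of $\alpha$ that drops at each integer.

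\subsection{Our Approach and Techniques}

\paragraph{Generic Lower Bound Construction.}
Following~\cite{DKS17}, we hide a one-dimensional perturbation with vanishing low moments along a random direction $v$. In that work the likelihood ratio to $N(0,I)$ is a function of $v\cdot x$. We make it a function of $v\cdot x/\|x\|_2$, and pay for the change out of the corruption budget. The ratio then has no spherical harmonics of degrees $1,\dots,m$. A Hermite polynomial of degree $m+1$ in $v\cdot x$, in contrast, does have harmonics of low degree. Removing them doubles the exponent of the tolerance.

\paragraph{Matching Moments.}
A small shift $\delta$ of the mean changes the expectation of a polynomial $p$ by about $\delta p'(0)$. An adversary who moves mass $\eps$ inside $[-L/2,L/2]$ can change it by about $\eps$ times the oscillation of $p$ there. By Bernstein's inequality, the second quantity dominates for all $p$ of degree $m$ once $\delta\le c\eps L/m$. Convex duality then gives one corruption that cancels all $m$ moments together. For the exact constant, we use the fact that mass can be removed essentially only from $[-L,L]$ but can be added anywhere. These two restrictions are dual to the two constraints in~\eqref{eq:lambda}.

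\paragraph{Algorithms.}
Chebyshev polynomials are extremal for Bernstein's inequality. A rescaled Chebyshev polynomial of degree about $m$ is bounded on the bulk of the data and has slope of order $m/L$ at the origin. Its expectation in direction $v$ therefore determines $v\cdot\mu$ to within $O(\eps L/m)$, provided that distant outliers have been filtered out. We treat all directions at once with a sum-of-squares relaxation, which avoids exhaustive search. For the exact constant we use the extremal polynomial of~\eqref{eq:lambda}, together with a filter that discards only $O(\eps^2)$ of the Gaussian mass.

\subsection{Related Work}

The closest work is~\cite{DKS17}. Besides the results above, it contains an $n^{O(\eps L/\delta)}$ algorithm for \emph{testing} whether the input is $N(0,I)$. Our estimator in Section~\ref{ssec:sharp-alg} follows the outline of its learning algorithm: filter with Hermite tensors, find a small subspace, and take medians there. We change the filter, the thresholds and the test polynomial. Filtering originates in~\cite{DKKLMS16}; see~\cite{DK23} for weighted versions. Sum-of-squares estimators were developed in~\cite{HL18,KSS18,KMZ22}. If the adversary may only add mass, error $O(\eps)$ for the mean is attainable in polynomial time~\cite{DKKLMS18}.

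The generic bound of~\cite{DKS17} was extended in~\cite{DKRS23}. Duality is an established way to match moments~\cite{DKPZ21,DK23}, and averaging correlations over large sets of instances is the method of~\cite{FGRVX17}. The effect of low-degree harmonics, or partial traces, on SQ complexity appears in~\cite{DH21}. Spherical harmonics are used for SQ bounds on index models in~\cite{JKMS25,LM26}, and the hypercontractive estimate for subsets of the sphere in Lemma~\ref{lem:cor} is of the kind used in~\cite{KR11}. Tradeoffs between accuracy and the exponent of $n$ are known for other contamination problems~\cite{DKP26,DGKL26}.

\subsection{Discussion and Future Directions}

Theorem~\ref{thm:intro-sharp} is exact for the tolerance of an adversarial oracle. It makes no claim about the exact sample exponent of algorithms that see individual samples. We leave open the leading constant when the exponent is proportional to $L$, and the leading constant for the covariance.

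\subsection{Organization}

Section~\ref{sec:prelims} collects definitions and standard facts. Section~\ref{sec:generic} reduces SQ lower bounds to a one-dimensional problem, which Section~\ref{sec:lb} solves. Section~\ref{sec:alg} gives the algorithms and ends with the proof of Theorem~\ref{thm:intro-sharp}.

\section{Definitions and Preliminaries}\label{sec:prelims}

\subsection{Notation and Problem Definitions}

We assume $n\ge3$. We write $\gamma=N(0,I)$, $\s_n$ for the unit sphere of $\R^n$ with its uniform probability measure, $Z$ for a standard normal variable, and $t_+=\max(t,0)$. For matrices, $\|\cdot\|_2$ is the spectral norm. For tensors, $\|\cdot\|_F$ is the Frobenius norm. Running times count arithmetic operations.

\begin{definition}[SQ Oracles]
Given $\phi:\R^n\to[-1,1]$, the oracle $\STAT(\tau)$ may return any number within $\tau$ of $\E_D[\phi]$. Given $\phi:\R^n\to[0,1]$ with $\E_D[\phi]=p$, the oracle $\VSTAT(t)$ may return any number within $\max\{1/t,\sqrt{p(1-p)/t}\}$ of $p$.
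\end{definition}

\begin{definition}[Robust Estimation]
The algorithm knows $\eps$ and has oracle access to a distribution $D$ with $\dtv(D,G)\le\eps$.
\begin{itemize}
\item In \emph{Problem 1}, $G=N(\mu,I)$ with $\|\mu\|_2\le\poly(n/\eps)$, and the error is $\|\wh\mu-\mu\|_2$.
\item In \emph{Problem 2}, $G=N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq2I$, and the error is $\|\wh\Sigma-\Sigma\|_2$.
\end{itemize}
An algorithm has error $\delta$ if, for every such $G$ and $D$ and every legal oracle, its error is at most $\delta$ with probability at least $2/3$.
\end{definition}

These promises are the ones used in~\cite{DKS17}. We index the two problems by $d\in\{1,2\}$.

\subsection{Basics on Polynomials}

\begin{fact}[see \cite{BE95}]\label{fact:poly}
(i) Let $\deg p\le m$ and $|p|\le1$ on $[-1,1]$. Then the $i$-th derivative of $\theta\mapsto p(\sin\theta)$ is bounded by $m^i$ (Bernstein), and $|p'|\le m^2$ on $[-1,1]$ (Markov).

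(ii) The Chebyshev polynomial $T_k$ satisfies $|T_k(t)|\le\max\{1,|2t|^k\}$ on $\R$, and $|T_k^{(i)}(0)|\le k^i$ for all $i$. Moreover, $|T_k'(0)|=k$ for odd $k$, and $|T_k''(0)|=k^2$ for even $k$.
\end{fact}

\begin{lemma}\label{lem:lambda}
We have $r-\pi/4\le\lambda_r\le r-1/2$ and $\lambda_1=1/2$.
\end{lemma}
\begin{proof}
The maximum in~\eqref{eq:lambda} exists by compactness. If $p$ is admissible, the odd part of $2p-1$ has degree at most $2r-1$ and is bounded by $1$ on $[-1,1]$. Bernstein's inequality gives $2p'(0)\le2r-1$. For $r=1$, equality holds for $(1+t)^2/4$. For the lower bound, let $b=\sin(\pi/(4r))$ and $p(t)=\frac12\big(1+T_{2r}(b\pm(1-b)t)\big)$. Both choices of sign are admissible. Since $|T_{2r}'(b)|=2r/\sqrt{1-b^2}$, one of them has $p'(0)\ge r(1-b)\ge r-\pi/4$.
\end{proof}

\begin{fact}[Hypercontractivity; see \cite{OD14}]\label{fact:hyper}
Under any Gaussian measure, a polynomial $f$ of degree at most $m$ satisfies $\|f\|_q\le(q-1)^{m/2}\|f\|_2$ for $q\ge2$, and $\|f\|_2\le3^m\|f\|_1$.
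\end{fact}

\begin{fact}[Spherical Harmonics; see \cite{AH12}]\label{fact:harm}
$L^2(\s_n)$ is the orthogonal sum of the spaces $\mathcal H_\ell$ of homogeneous harmonic polynomials of degree $\ell$. Let $n_\ell=\dim\mathcal H_\ell$. The projection onto $\mathcal H_\ell$ has kernel $n_\ell\Gamma_\ell(u\cdot v)$, where $\Gamma_\ell$ is the Gegenbauer polynomial of degree $\ell$ with $\Gamma_\ell(1)=1$. The polynomials $\sqrt{n_\ell}\,\Gamma_\ell$ form an orthonormal basis for the law of $u_1$, $u\sim\s_n$. Finally,
\[
\Gamma_\ell(t)=\E_{z\sim\s_{n-1}}\big[(t+\mathrm i\sqrt{1-t^2}\,z_1)^\ell\big]\qquad(|t|\le1).
\]
\end{fact}

Multilinear monomials are harmonic, so $n_\ell\ge\binom n\ell\ge(n/\ell)^\ell$ for $1\le\ell\le n$. Also,
\begin{equation}\label{eq:sphere-hyper}
\|Y\|_{L^q(\s_n)}\le(q-1)^{\ell/2}\|Y\|_{L^2(\s_n)}\qquad(Y\in\mathcal H_\ell,\ q\ge2).
\end{equation}
Indeed, $\|Y\|_{L^q(\gamma)}$ equals $\|Y\|_{L^q(\s_n)}$ times the $L^q(\gamma)$ norm of $\|x\|_2^\ell$. The latter increases with $q$, so Fact~\ref{fact:hyper} implies~\eqref{eq:sphere-hyper}.

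\section{Statistical Query Lower Bounds: From One Dimension to the Sphere}\label{sec:generic}

Let $\sigma$ denote both the law and the density of $s=\sqrt n\,u_1$ for $u\sim\s_n$. Our instances are built from a function $h$ with the following property.

\begin{cond}\label{cond}
The function $h:\R\to[-1,\infty)$ is bounded and measurable, and $\E_\sigma[hp]=0$ for every polynomial $p$ of degree at most $m$.
\end{cond}

\begin{definition}[Angular Hidden Direction Distribution]
For $v\in\s_n$, let $h_v(x)=h(\sqrt n\,v\cdot x/\|x\|_2)$. We write $\p_v$ for the distribution with density $1+h_v$ with respect to $\gamma$.
\end{definition}

The \emph{null run} of an SQ algorithm is the run in which each query $\phi$ receives the answer $\E_\gamma[\phi]$. This section proves that the null run is also a legal run on most $\p_v$.

\begin{proposition}\label{prop:generic}
Let $h$ satisfy Condition~\ref{cond}, let $j$ be an integer with $m<j\le n/7$, and put
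\[
\kappa=\|h\|_{L^2(\sigma)}(7j/n)^{(m+1)/2}.
\]
Consider an algorithm making at most $Q$ queries to $\STAT(\tau)$ with $\tau\ge\kappa$, or to $\VSTAT(t)$ with $2t\kappa^2\le1$. Let $v\sim\s_n$ be independent of its coins. With probability at least $1-2Qe^{-j}$, every answer in the null run is legal for $\p_v$.
\end{proposition}

\subsection{Average Correlation Lemma}

\begin{lemma}\label{lem:cor}
Let $k,j$ be integers with $1\le k\le j\le n/7$. Let $B\subseteq\s_n$ have measure $\beta\ge e^{-j}$, and let $v,v'$ be independent and uniform in $B$. Then $\E[\Gamma_\ell(v\cdot v')]\le(7j/n)^k$ for every $\ell\ge k$.
\end{lemma}
\begin{proof}
Suppose first that $\ell\le2k$. Let $Y$ be the projection of $\one_B/\beta$ onto $\mathcal H_\ell$. Then the expectation equals $\|Y\|_2^2/n_\ell$. Take $q=4j/\ell\ge2$. H\"older's inequality and~\eqref{eq:sphere-hyper} give
\[
\|Y\|_2^2=\langle\one_B/\beta,Y\rangle\le\beta^{-1/q}\|Y\|_q\le e^{\ell/4}q^{\ell/2}\|Y\|_2 .
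\]
Therefore $\|Y\|_2^2/n_\ell\le(4\sqrt e\,j/\ell)^\ell(\ell/n)^\ell\le(7j/n)^k$.

Now suppose that $\ell>2k$. Fix $v$, and let $t=v\cdot v'$ and $W=t^2+(1-t^2)z_1^2\in[0,1]$, where $z\sim\s_{n-1}$. By Fact~\ref{fact:harm}, $|\Gamma_\ell(t)|\le\E_z[W^k]$. When $v'$ is uniform on the whole sphere, $W$ is distributed as $u_1^2+u_2^2$ for $u\sim\s_n$. In that case
\[
\E[W^j]=\prod_{i=0}^{j-1}\frac{1+i}{n/2+i}\le(2j/n)^j .
\]
By Jensen's inequality, $\E[W^k\mid v'\in B]\le(\E[W^j]/\beta)^{k/j}\le(2ej/n)^k\le(7j/n)^k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

By Condition~\ref{cond}, $h(\sqrt n\,t)=\sum_{\ell>m}a_\ell\sqrt{n_\ell}\,\Gamma_\ell(t)$ with $\sum a_\ell^2=\|h\|_{L^2(\sigma)}^2$. The formula for the projection kernel gives
\[
\E_\gamma[h_vh_{v'}]=\sum_{\ell>m}a_\ell^2\,\Gamma_\ell(v\cdot v').
\]
Let $B$ have measure at least $e^{-j}$, and let $h_B$ be the average of $h_v$ over $v\in B$. Lemma~\ref{lem:cor} with $k=m+1$ shows that $\|h_B\|_{L^2(\gamma)}\le\kappa$.

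Fix a query $\phi$ and put $\Delta(v)=\E_{\p_v}[\phi]-\E_\gamma[\phi]=\E_\gamma[(\phi-\E_\gamma\phi)h_v]$. By Cauchy--Schwarz, the average of $\Delta$ over any such $B$ is at most $\kappa\sqrt{\var_\gamma[\phi]}$. So the set where $\Delta$ exceeds this value has measure less than $e^{-j}$. The same applies to $-\Delta$. Thus, with probability at least $1-2e^{-j}$ over $v$,
\[
|\Delta(v)|\le\kappa\sqrt{\var_\gamma[\phi]} .
\]
This inequality makes $\E_\gamma[\phi]$ a legal answer for $\STAT(\tau)$. For $\VSTAT(t)$, write $p_0=\E_\gamma[\phi]$ and $p=p_0+\Delta$. The inequality gives $p_0(1-p_0)\ge2t\Delta^2$. Either $|\Delta|\le1/t$, or $p(1-p)\ge2t\Delta^2-|\Delta|\ge t\Delta^2$. The answer is legal in both cases. The queries of the null run do not depend on $v$, so a union bound finishes the proof. \qed

\section{SQ Lower Bounds for Robust Learning of a Gaussian}\label{sec:lb}

We first record some properties of $\sigma$. For $x\sim\gamma$ we have $v\cdot x=Rs$, where $R=\|x\|_2/\sqrt n$ is independent of $s=\sqrt n\,v\cdot x/\|x\|_2\sim\sigma$. Since $\E[R^2]=1$, the symmetric variable $s$ has variance $1$, and its even moments are at most those of $Z$. Its density is proportional to $(1-s^2/n)^{(n-3)/2}$. This is largest at $0$, so $\sigma(0)\ge3/16$ by Chebyshev's inequality. Consequently,
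\begin{equation}\label{eq:sigma}
\Pr[|s|>a]\le2e^{-a^2/2},\qquad
\sigma(s)\ge\tfrac16\exp\Big(-\frac{s^2}2-\frac{s^4}{2n}\Big)\quad\text{for }s^2\le n/2 .
\end{equation}

Given $0<\delta\le1/2$, define
\[
G_v=N(\delta v,I),\quad g_1(s)=s\quad\text{if }d=1;\qquad
G_v=N(0,I+\delta vv^T),\quad g_2(s)=\tfrac12(s^2-1)\quad\text{if }d=2 .
\]

\begin{lemma}\label{lem:linear}
$\dtv(\p_v,G_v)\le\frac12\E_\sigma|h-\delta g_d|+O(\delta^2+\delta/\sqrt n)$.
\end{lemma}
\begin{proof}
The second derivatives in $\delta$ of the densities of $N(\delta,1)$ and $N(0,1+\delta)$ are bounded in $L^1(\R)$. By Taylor's theorem, $dG_v/d\gamma$ is within $O(\delta^2)$ of $1+\delta g_d(Rs)$ in $L^1(\gamma)$. Moreover, $\E|g_d(Rs)-g_d(s)|\le\E|R^2-1|\le\sqrt{2/n}$. The triangle inequality gives the claim.
\end{proof}

\subsection{Lower Bound for Unknown Mean and Unknown Covariance}

\begin{theorem}\label{thm:lb}
There are absolute constants $c,C>0$ with the following property. Let $d\in\{1,2\}$ and $n\ge CL^{2d}$, and let $m,j$ be integers with $1\le m\le L$ and $m<j\le n/7$. An algorithm for Problem $d$ with error $c\eps(L/m)^d$ makes at least $e^j/6$ queries to $\STAT\big((7j/n)^{(m+1)/2}\big)$ or to $\VSTAT\big(\frac12(n/7j)^{m+1}\big)$.
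\end{theorem}

We derive the theorem from a one-dimensional construction.

\begin{proposition}\label{prop:h}
Under the hypotheses of Theorem~\ref{thm:lb}, let $\delta=3c\eps(L/m)^d$. There is a function $h$ satisfying Condition~\ref{cond} such that $|h|\le1$ and $\dtv(\p_v,G_v)\le\eps$ for all $v\in\s_n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The null run is a legal run on the input $D=G=\gamma$. So with probability at least $2/3$, its output is within $\delta/3$ of the parameter of $\gamma$. Such an output is at distance at least $2\delta/3$ from the parameter of every $G_v$. Now take $D=\p_v$ and $G=G_v$ for a random $v$, and let the oracle answer $\E_\gamma[\phi]$ whenever this is legal. By Proposition~\ref{prop:generic}, the algorithm succeeds with probability at most $1/3+2Qe^{-j}$. Hence $Q\ge e^j/6$.
\end{proof}

Since $\dtv(G_v,\gamma)=\Omega(\delta)$, the same proof applies, with a smaller constant in the error, to algorithms that output any distribution close to $G$ in total variation.

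\begin{proof}[Proof of Proposition~\ref{prop:h}]
Let $J=[-L/2,L/2]$. By~\eqref{eq:sigma}, $\Pr[s\notin J]\le2\eps^{1/4}$, and $\sigma\ge\sqrt\eps/6$ on $J$. Define
\[
g=\big(g_d-\E_\sigma[g_d\mid J]\big)\one_J .
\]
Then $\E_\sigma[g]=0$. Since $\E_\sigma[g_d]=0$ and $\E_\sigma[g_d^2]\le1$, Cauchy--Schwarz gives $\E_\sigma|g-g_d|=O(\eps^{1/8})$. We will take $h=\delta g-f$, with $f$ in the set
\[
K=\{f:\ f=0\text{ outside }J,\ \ |f|\le1/2,\ \ \E_\sigma|f|\le\eps\}.
\]
Let $p\ne0$ have degree at most $m$, and put $M=\max_J|p|$.

\emph{Step 1: the effect of $\delta g$ on $p$.} For $s\in J$, write $s=(L/2)\sin\theta$ with $|\theta|\le\pi|s|/L$. Bernstein's inequality gives
\[
|p(s)-p(0)|\le M\,\frac{\pi m|s|}{L},\qquad
\Big|\frac{p(s)+p(-s)}2-p(0)\Big|\le\frac M2\Big(\frac{\pi m s}{L}\Big)^2 .
\]
We use the first bound for $d=1$. We use the second for $d=2$, where $g$ is even. As $g$ has mean zero and $\E_\sigma[|g|\,|s|^d]=O(1)$, we get $|\E_\sigma[gp]|=O(M(m/L)^d)$. For a small enough $c$, it follows that $\delta\,\E_\sigma[gp]\le\eps M/2$.

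\emph{Step 2: the effect available in $K$.} By Markov's inequality, $|p'|\le2m^2M/L$ on $J$. So there is an interval $J'\subseteq J$ of length $L/(4m^2)\ge1/(4L)$ on which $|p|\ge M/2$. Its probability is at least $\sqrt\eps/(24L)\ge2\eps$. Thus $f=\pm\eps\one_{J'}/\Pr[s\in J']$ lies in $K$, and for the right sign $\E_\sigma[fp]\ge\eps M/2$.

\emph{Step 3: duality.} The set $K$ is convex and weakly compact in $L^2(\sigma)$. Its image under $f\mapsto(\E_\sigma[fs^i])_{i=0}^m$ is therefore convex and compact. By Steps 1 and 2, no hyperplane strictly separates $(\delta\,\E_\sigma[gs^i])_{i=0}^m$ from this image. Hence some $f\in K$ makes $h=\delta g-f$ orthogonal to all polynomials of degree at most $m$.

We have $|h|\le O(\delta L^2)+1/2\le1$, so Condition~\ref{cond} holds. By Lemma~\ref{lem:linear},
\[
\dtv(\p_v,G_v)\le\eps/2+O\big(\delta\eps^{1/8}+\delta^2+\delta/\sqrt n\big).
\]
This is at most $\eps$, because $\delta\le\eps L^d$ and $n\ge CL^{2d}$.
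\end{proof}

\subsection{Lower Bound with the Exact Constant}

\begin{theorem}\label{thm:sharp-lb}
Fix an integer $r\ge1$ and $\eta\in(0,1)$. There is $C'=C'(r,\eta)$ such that the following holds for all sufficiently small $\eps$. Let $n\ge L^4$, and let $j$ be an integer with $2r+2\le j\le n/7$. An algorithm for Problem 1 with error $(1-\eta)\eps L/\lambda_r$ makes at least $e^j/4$ queries to $\STAT\big(\eps^{-C'}(7j/n)^{r+1}\big)$.
\end{theorem}

The corresponding construction matches one more moment than the degree in~\eqref{eq:lambda}.

\begin{proposition}\label{prop:h-sharp}
Fix $r\ge1$ and $\lambda>\lambda_r$. Let $\eps$ be sufficiently small, $n\ge L^4$ and $\delta=\eps L/\lambda$. There is a function $h$ satisfying Condition~\ref{cond} with $m=2r+1$ such that $|h|\le\eps^{-O_{r,\lambda}(1)}$ and $\dtv(\p_v,N(\delta v,I))\le\eps$ for all $v\in\s_n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sharp-lb}]
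Apply Proposition~\ref{prop:h-sharp} with $\lambda_r<\lambda<\lambda_r/(1-\eta)$. The output $\wh\mu$ of the null run is a multiple of a unit vector $u$ that is independent of $v$. With probability at least $5/6$ we have $(u\cdot v)^2\le6/n$, and then
\[
\|\wh\mu-\delta v\|_2\ge\delta\sqrt{1-6/n}>(1-\eta)\eps L/\lambda_r .
\]
With the oracle used for Theorem~\ref{thm:lb}, Proposition~\ref{prop:generic} bounds the success probability by $1/6+2Qe^{-j}$. Hence $Q\ge e^j/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:h-sharp}]
Implied constants may depend on $r$ and $\lambda$. Let $\lambda'=(\lambda_r+\lambda)/2$, and let $U$ be the space of polynomials of degree at most $2r+1$ that vanish at $0$. Let $K\subseteq U^*$ be the convex set of functionals
\[
p\mapsto\int p(t)\,(\nu_-(t)-\nu_+(t))\,dt ,
\]
where $\nu_\pm$ are bounded probability densities with compact support, and the support of $\nu_-$ lies in $(-1,1)$. For $p\ne0$ in $U$, the supremum of these functionals at $p$ is
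\[
H(p)=\max_{[-1,1]}p-\inf_\R p\in(0,\infty].
\]
If $H(p)$ is finite, then $p$ has even degree, so $(p-\inf_\R p)/H(p)$ is admissible in~\eqref{eq:lambda} and $p'(0)\le\lambda_rH(p)$. Thus the functional $\ell_0(p)=p'(0)/\lambda'$ satisfies $\ell_0(p)<H(p)$ for all $p\ne0$. By the separation theorem, $\ell_0$ is an interior point of $K$.

Choose a simplex with vertices in $K$ that has $\ell_0$ in its interior, and mix the densities representing its vertices. We obtain constants $a<1<b$ such that every functional near $\ell_0$ has a representation with
\[
\nu_\pm\le b,\qquad\operatorname{supp}\nu_-\subseteq[-a,a],\qquad\operatorname{supp}\nu_+\subseteq[-b,b].
\]

Consider the functional $\ell(p)=(L/\lambda')\,\E_\sigma[s\,\one_{|s|\le L}\,p(s/L)]$. As $\eps\to0$ we have $\ell(t)\to1/\lambda'$, and $\ell(t^i)=O(L^{1-i})$ for $i\ge2$, uniformly in $n$. So for small $\eps$, $\ell$ has a representation $\nu_\pm$ as above. The representation extends to constant polynomials, on which both sides vanish. Put $\eps'=\eps\lambda'/\lambda$, so that $\delta=\eps'L/\lambda'$, and define
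\[
h(s)=\delta s\,\one_{|s|\le L}-\eps'\,\frac{\nu_-(s/L)-\nu_+(s/L)}{L\,\sigma(s)}\quad\text{for }|s|\le bL,
\]
with $h=0$ elsewhere. Then $\E_\sigma[h(s)p(s/L)]=\eps'\ell(p)-\eps'\ell(p)=0$ whenever $\deg p\le2r+1$.

Since $n\ge L^4$, \eqref{eq:sigma} gives $\sigma(s)=\Omega(e^{-s^2/2})$ for $|s|\le bL$. It follows that $h\ge-\delta L-O(\eps^{1-a^2})\ge-1$ and $|h|=O(\eps^{-b^2})$. Finally, $\E_\sigma[|s|\one_{|s|>L}]=O(\sqrt\eps)$, so Lemma~\ref{lem:linear} gives
\[
\dtv(\p_v,N(\delta v,I))\le\eps'+O(\delta\sqrt\eps+\delta^2+\delta/L^2)=\eps'+o(\eps)\le\eps .\qedhere
\]
\end{proof}

\section{SQ Algorithms for Robustly Learning a Gaussian}\label{sec:alg}

Throughout this section, $m$ is even with $2\le m\le L$, and
\[
b=\sqrt{\ln(en)},\qquad\tau_m=\eps^2(nb^2)^{-m/2}.
\]
We call an algorithm \emph{$m$-efficient} if it runs in time $n^{O(m)}\poly(1/\eps)$ with the oracle $\STAT(\tau_m)$, and each of its queries can be evaluated within the same time. We prove the following two results.

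\begin{theorem}\label{thm:alg}
Problem 1 has an $m$-efficient algorithm with error $O(\eps L/m)$. If $m$ exceeds an absolute constant, Problem 2 has an $m$-efficient algorithm with error $O(\eps L^2/m^2)$.
\end{theorem}

\begin{theorem}\label{thm:sharp-alg}
Fix an integer $r\ge1$. For all sufficiently small $\eps$, Problem 1 has a $2r$-efficient algorithm with error $\eps L/\lambda_r+O_r(\eps\sqrt L)$.
\end{theorem}

Both proofs use medians. In Problem 1, for a unit vector $u$, the query $\one[u\cdot x\le t]$ returns $\Pr[Z\le t-u\cdot\mu]$ to within $2\eps$. If the answer is within $2\eps$ of $1/2$, then $|t-u\cdot\mu|=O(\eps)$. Otherwise the answer reveals the sign of $t-u\cdot\mu$. Bisection therefore finds $u\cdot\mu$ to within $O(\eps)$ with $O(\log(n/\eps))$ queries.

\subsection{A Filter for Families of Polynomials}

The filter acts on a rescaled variable $y$, and in this subsection $D$ and $G$ are laws of $y$. Let $|f|_1$ be the sum of the absolute values of the coefficients of a polynomial $f(y)$.

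A \emph{weight} is a function $w:\R^n\to[0,1]$ that vanishes outside $[-b,b]^n$. Query $w$ times each monomial of degree at most $m$, divided by $b^m$. The answers define a linear functional $\wh\E_w$ such that
\begin{equation}\label{eq:est}
\big|\wh\E_w[f]-\E_D[wf]\big|\le\eps^2n^{-m/2}|f|_1\qquad\text{whenever }\deg f\le m .
\end{equation}

\begin{lemma}\label{lem:filter}
Suppose that each coordinate of $G$ has mean in $[-1/2,1/2]$ and variance at most $1/(16L^2)$. Let $\mathcal F$ be a family of polynomials of degree at most $m$, each satisfying
\[
|f|_1\le n^{m/2}/\eps,\qquad\E_G[f]\le\eps,\qquad\E_G[(|f|-1)_+]\le\eps^2 .
\]
Suppose that $\wh\E_w$ can be maximized over $\mathcal F$ to within $\eps$ in time $n^{O(m)}\poly(1/\eps)$. Then an $m$-efficient algorithm finds a weight $w$ with
\[
\E_G[1-w]\le4\eps^2\qquad\text{and}\qquad\E_D[wf]\le9\eps\quad\text{for all }f\in\mathcal F .
\]
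\end{lemma}
\begin{proof}
Start with the indicator of the cube $[-b,b]^n$, which has $\E_G[1-w]\le2ne^{-2L^2b^2}\le\eps^2$. On the cube, every $f\in\mathcal F$ is bounded by $B=(nb^2)^{m/2}/\eps$. In each round, find $f\in\mathcal F$ that maximizes $\wh\E_w[f]$ to within $\eps$. If $\wh\E_w[f]\le7\eps$, stop; then~\eqref{eq:est} gives the second conclusion. Otherwise replace $w$ by $w\cdot(1-(f-1)_+/B)$.

Consider an update made while $\E_G[1-w]\le4\eps^2$. Let $\bar f$ be $f$ clipped to $[-1,1]$. Then
\[
\E_D[w\bar f]\le\E_G[\bar f]+2\eps+4\eps^2\le3\eps+5\eps^2\le5\eps .
\]
We also have $\E_D[wf]\ge6\eps$ and $f\le\bar f+(f-1)_+$. Hence $\E_D[w(f-1)_+]\ge\eps$. So the update lowers $\E_D[w]$ by at least $\eps/B$, while it lowers $\E_G[w]$ by at most $\eps^2/B$.

The difference $\E_G[w]-\E_D[w]$ always lies in $[-\eps,\eps]$. After $k$ such updates we thus have $k(\eps-\eps^2)/B\le2\eps$, which gives $k\le3B$ and $\E_G[1-w]\le\eps^2+k\eps^2/B\le4\eps^2$. By induction, the first conclusion holds throughout, and there are at most $3B$ updates.
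\end{proof}

For the resulting weight and any $\phi:\R^n\to[0,1]$,
\begin{equation}\label{eq:bounded}
-\eps-4\eps^2\le\E_D[w\phi]-\E_G[\phi]\le\eps .
\end{equation}

\subsection{Robust Learning Algorithm}

Theorem~\ref{thm:alg} follows by iterating one refinement step.

\begin{proposition}\label{prop:step}
There is an absolute constant $C_1$ with the following property. Suppose that $\rho$ is known and $\dtv(D,G)\le\eps$, where either $d=1$ and $G=N(\mu,I)$ with $\|\mu\|_2\le\rho$, or $d=2$ and $G=N(0,I+\Delta)$ with $\|\Delta\|_2\le\rho\le1$. Then an $m$-efficient algorithm estimates $\mu$, respectively $\Delta$, to error
\[
\rho'=C_1\,\eps\,m^{-d}\big(L^2+\rho^{2/d}/\eps\big)^{d/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For the mean, center at the coordinatewise medians, so that $\rho=O(\eps\sqrt n)$. Then repeatedly apply Proposition~\ref{prop:step} and recenter. Since $\rho'\le C_1(\eps L+\sqrt\eps\rho)/m\le C_1\eps L/m+\rho/2$, the error is $O(\eps L/m)$ after $O(\log n)$ rounds.

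For the covariance, assume $m^2\ge16C_1$. We maintain that $\rho\le1$ and that the current covariance is at least $I/2$. This holds initially with $\rho=1$. In each round $\rho'=C_1(\eps L^2+\rho)/m^2\le1/8$, so $I+\wh\Delta\succeq I/4$. Transform the data by $(I+\wh\Delta)^{-1/2}$. The new covariance is within $4\rho'\le1/2$ of $I$, and $4\rho'\le4C_1\eps L^2/m^2+\rho/4$. After $O(\log(1/\eps))$ rounds, the product $W$ of the transformations satisfies $\|W\Sigma W^T-I\|_2=O(\eps L^2/m^2)$. As $\Sigma\preceq2I$, the matrix $(W^TW)^{-1}$ has the required error.
\end{proof}

To prove the proposition we use a standard relaxation of the unit sphere. A \emph{pseudo-expectation} is a linear functional $\xi$ on the polynomials of degree at most $m$ in $v$, viewed as functions on $\s_n$, such that $\xi[1]=1$ and $\xi[q^2]\ge0$ whenever $\deg q\le m/2$. Evaluation at a unit vector is an example. Linear objectives can be optimized over pseudo-expectations by semidefinite programming, in time $n^{O(m)}$ times a polylogarithm of the inverse relative accuracy (see~\cite{FKP19}). We need two properties.

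First, a nonnegative univariate polynomial $p$ is a sum of squares. So $\xi[p(v\cdot y)]\ge0$ for every $y$ when $\deg p\le m$.

Second, let $i_1,i_2\le m/2$, and let $A$ be an $n^{i_1}\times n^{i_2}$ matrix with $\|A\|_2\le1$. Expanding $\xi[\|v^{\otimes i_1}\pm Av^{\otimes i_2}\|_2^2]\ge0$ and using $A^TA\preceq I$, we get
\begin{equation}\label{eq:pe}
\big|\xi[(v^{\otimes i_1})^TAv^{\otimes i_2}]\big|\le1 .
\end{equation}
In particular $\|\xi[v^{\otimes i}]\|_F\le1$ for $i\le m$. Therefore $\big|\xi[(v\cdot y)^i]\big|_1\le n^{i/2}$.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $\Lambda=24\sqrt{L^2+\rho^{2/d}/\eps}$ and $y=x/\Lambda$. Put $\varrho=\rho^{1/d}/\Lambda$, so that $\varrho\le\sqrt\eps/24$. The coordinates of $y$ satisfy the first hypothesis of Lemma~\ref{lem:filter}. Our goal is to estimate the form
\[
\vartheta(v)=\frac{v\cdot\mu}{\Lambda}\quad(d=1),\qquad\vartheta(v)=\frac{v^T\Delta v}{2\Lambda^2}\quad(d=2).
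\]
For a univariate polynomial $p$ of degree at most $m$, let $\beta_k(p)=\E[p^{(k)}(Z/\Lambda)]$. On polynomials, adding $\vartheta$ to the mean acts as $e^{\vartheta\partial}$, and adding $2\vartheta$ to the variance acts as $e^{\vartheta\partial^2}$. Hence, for every pseudo-expectation $\xi$,
\begin{equation}\label{eq:expand}
\E_G\big[\xi[p(v\cdot y)]\big]=\sum_{0\le i\le m/d}\frac{\beta_{di}(p)}{i!}\,\xi[\vartheta^i],
\qquad|\xi[\vartheta^i]|\le\varrho^{di}.
\end{equation}
The inequality is~\eqref{eq:pe}, applied to a flattening of $\mu^{\otimes i}$ or to $\Delta^{\otimes i}$.

\emph{Step 1: filtering.} Let $S_\xi(y)=\xi[(2v\cdot y)^m]\ge0$, and put
\[
\psi(u)=\E[(2\sqrt uZ)^m]=(m-1)!!\,(4u)^{m/2},\qquad s_0=\psi(\Lambda^{-2}),\qquad u_1=\Lambda^{-2}+2\varrho^2 .
\]
We check that the family of all $S_\xi-s_0$ satisfies Lemma~\ref{lem:filter}. We have $4mu_1\le m/(72L^2)$. Thus $0\le s_0\le1$, and $\psi'\le2m^2(4mu_1)^{m/2-1}\le8$ on $[0,u_1]$. For $p(t)=(2t)^m$, the numbers $\beta_k(p)$ are nonnegative and vanish for odd $k$. So for both values of $d$, \eqref{eq:expand} gives
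\begin{equation}\label{eq:Smean}
|\E_G[S_\xi]-s_0|\le\sum_{i\ge1}\frac{\beta_{2i}(p)}{i!}\varrho^{2i}=\psi(u_1)-s_0\le16\varrho^2\le\eps .
\end{equation}
In particular $\|S_\xi\|_{L^1(G)}\le\psi(u_1)\le(m/(72L^2))^{m/2}$. Fact~\ref{fact:hyper} with $q=L^2/m\ge2$ yields
\[
\|S_\xi\|_{L^q(G)}\le(9q)^{m/2}\|S_\xi\|_{L^1(G)}\le8^{-m/2}.
\]
Therefore
\begin{equation}\label{eq:Stail}
\E_G[(|S_\xi-s_0|-1)_+]\le\E_G[(S_\xi-1)_+]\le\E_G[S_\xi^q]\le8^{-L^2/2}\le\eps^2 .
\end{equation}
Finally, $|S_\xi-s_0|_1\le2^mn^{m/2}+1\le n^{m/2}/\eps$ because $m\le L$, and maximizing $\wh\E_w$ over the family is a semidefinite program.

Let $w$ be the weight given by Lemma~\ref{lem:filter}. Then $\E_D[wS_\xi]\le s_0+9\eps$ for all $\xi$. By \eqref{eq:bounded}, \eqref{eq:Smean} and~\eqref{eq:Stail}, $\E_D[w\min(S_\xi,1)]\ge s_0-3\eps$. Subtracting, we obtain
\begin{equation}\label{eq:Dtail}
\E_D[w(S_\xi-1)_+]\le12\eps\qquad\text{for all }\xi .
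\end{equation}

\emph{Step 2: the Chebyshev statistic is stable.} Let $p=T_{m-1}$ if $d=1$, and $p=T_m$ if $d=2$. Put $F_\xi(y)=\xi[p(v\cdot y)]$. The polynomials $1+(2t)^m\pm p(t)$ are nonnegative, so $|F_\xi|\le1+S_\xi$. Clipping $F_\xi$ to $[-2,2]$ thus changes it by at most $(S_\xi-1)_+$. Apply~\eqref{eq:bounded} to the positive and negative parts of the clipped function, and apply~\eqref{eq:Stail} and~\eqref{eq:Dtail} to the remainder. This gives
\[
|\E_D[wF_\xi]-\E_G[F_\xi]|\le4(\eps+4\eps^2)+\eps^2+12\eps\le17\eps .
\]
By Fact~\ref{fact:poly}, $|F_\xi|_1\le e^mn^{m/2}\le n^{m/2}/\eps$. So $\wh\E_w[F_\xi]$ is within $18\eps$ of $\E_G[F_\xi]$.

\emph{Step 3: the statistic determines $\vartheta$.} Write $\beta_k=\beta_k(p)=\sum_{i\ge0}p^{(k+2i)}(0)/(i!\,(2\Lambda^2)^i)$. By Fact~\ref{fact:poly},
\[
|\beta_k-p^{(k)}(0)|\le m^k\big(e^{m^2/(2\Lambda^2)}-1\big)\le m^k/4 .
\]
Hence $|\beta_k|\le2m^k$ for all $k$, and $|\beta_d|\ge m^d/4$. If $d=1$, then $p$ is odd and $\beta_2=0$. So in both cases the terms of~\eqref{eq:expand} with $i\ge2$ total at most $2\sum_{k\ge3}(m\varrho)^k\le\eps$ in absolute value.

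For a form $\vartheta'$ of degree $d$, define
\[
\Psi(\vartheta')=\max_\xi\big|\wh\E_w[F_\xi]-\beta_0-\beta_d\,\xi[\vartheta']\big| .
\]
We have shown that $\Psi(\vartheta)\le19\eps$. The function $\Psi$ is convex, and semidefinite programming gives its values and subgradients to any desired accuracy. Run the ellipsoid method over the forms with coefficients in $[-1,1]$, which include $\vartheta$. This finds $\wh\vartheta$ with $\Psi(\wh\vartheta)\le20\eps$ in the allotted time. Taking $\xi$ to be evaluation at a unit vector $v$, we conclude that
\[
|\wh\vartheta(v)-\vartheta(v)|\le39\eps/|\beta_d|\le156\,\eps/m^d\qquad\text{for all }v\in\s_n .
\]
Undoing the scaling gives error $O(\eps\Lambda^d/m^d)$, as claimed.
\end{proof}

\subsection{Robust Learning with the Exact Constant}\label{ssec:sharp-alg}

Let $He_i$ be the monic probabilists' Hermite polynomial. Let $H_i(x)$ be the order-$i$ tensor whose entry at $(a_1,\dots,a_i)$ is $\prod_lHe_{k_l}(x_l)$, where $k_l$ counts the occurrences of $l$ among $a_1,\dots,a_i$. We use the standard relations
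\[
\langle H_i(x),v^{\otimes i}\rangle=He_i(v\cdot x)\ \ (v\in\s_n),\qquad
\E_{N(\mu,I)}[H_i]=\mu^{\otimes i},\qquad
\E_\gamma[\langle A,H_i\rangle^2]\le i!\,\|A\|_F^2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:sharp-alg}]
Let $m=2r$ and $\Lambda=C_2L$, where $C_2$ is large in terms of $r$. Implied constants may depend on $r$. The algorithm has four steps.
\begin{enumerate}
\item Run the algorithm of Theorem~\ref{thm:alg} and recenter, so that $\|\mu\|_2\le\eps\Lambda$.
\item Compute a weight $w$ by Lemma~\ref{lem:filter}, with $y=x/\Lambda$ and
\[
\mathcal F=\{\Lambda^{-i}\langle A,H_i(x)\rangle:\ 1\le i\le m,\ \|A\|_F\le1\}.
\]
\item For $1\le i\le m$, view $\wh M_i=\wh\E_w[H_i]$ as an $n\times n^{i-1}$ matrix. Collect its left singular vectors with singular value greater than $\eps\Lambda^i/\sqrt L$. Let $V$ be the span of all the collected vectors.
\item Estimate the coordinates of $\mu$ along an orthonormal basis of $V$ by medians. Output the resulting vector of $V$.
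\end{enumerate}

\emph{The filter applies.} Let $f\in\mathcal F$ have order $i$. Each entry of $\Lambda^{-i}H_i(\Lambda y)$ has $O(1)$ coefficients, each of size $O(1)$. Hence $|f|_1=O(n^{i/2})$. Next, $\E_G[f]\le(\|\mu\|_2/\Lambda)^i\le\eps$. By Cauchy--Schwarz and Fact~\ref{fact:hyper},
\[
\E_G[f^2]\le e^{\|\mu\|_2^2/2}\|f\|_{L^4(\gamma)}^2\le2\cdot3^i\,i!\,\Lambda^{-2i}\le(6m/\Lambda^2)^i .
\]
With $q=L^2$, Fact~\ref{fact:hyper} gives $\|f\|_{L^q(G)}\le(\sqrt{6m}/C_2)^i\le1/e$. So $\E_G[(|f|-1)_+]\le\E_G[|f|^q]\le\eps^2$. To maximize $\wh\E_w$ over $\mathcal F$, try each $i$ with $A$ proportional to $\wh\E_w[H_i]$.

\emph{The error inside $V$.} Let $M_i=\E_D[wH_i]$. Lemma~\ref{lem:filter} gives $\|M_i\|_F\le9\eps\Lambda^i$, and~\eqref{eq:est} gives $\|\wh M_i-M_i\|_F=O(\eps^2\Lambda^i)$. Thus $\|\wh M_i\|_F\le10\eps\Lambda^i$, and each $i$ contributes at most $100L$ singular vectors. It follows that $\dim V=O(L)$, so the output is within $O(\eps\sqrt L)$ of the projection of $\mu$ onto $V$.

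\emph{The error outside $V$.} Let $v$ be a unit vector orthogonal to $V$. By the choice of $V$,
\begin{equation}\label{eq:small}
|\E_D[w\,He_i(v\cdot x)]|=|\langle M_i,v^{\otimes i}\rangle|=O(\eps L^{i-1/2})\qquad(1\le i\le m).
\end{equation}
Let $p$ attain the maximum in~\eqref{eq:lambda}, and write $P(t)=p(t/L)=\sum_{i=0}^mc_iHe_i(t)$. Then $c_i=\E[P^{(i)}(Z)]/i!=O(L^{-i})$. In addition, $c_0\ge0$ and $c_1=(\lambda_r+O(L^{-2}))/L$. From~\eqref{eq:small} we get
\begin{equation}\label{eq:upper}
\E_D[wP(v\cdot x)]\le c_0+O(\eps/\sqrt L).
\end{equation}

We now bound the same expectation from below. We have $P\le1$ on $[-L,L]$, and $P(t)=O((t/L)^m)$ outside this interval. Since $|v\cdot\mu|\le1/L$, the density of $v\cdot x$ under $G$ at $\pm(L+u)$ is $O(\eps e^{-uL/2})$ for $u\ge0$. Hence $\E_G[(P(v\cdot x)-1)_+]=O(\eps/L)$. Because $P\ge0$ on all of $\R$, we may apply~\eqref{eq:bounded} to $\min(P,1)$. This yields
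\[
\E_D[wP(v\cdot x)]\ge\E_G[P(v\cdot x)]-\eps-O(\eps/L).
\]
Furthermore, $\E_G[P(v\cdot x)]=\sum_ic_i(v\cdot\mu)^i=c_0+c_1\,v\cdot\mu+O(\eps^2)$. Comparing with~\eqref{eq:upper}, we find $c_1\,v\cdot\mu\le\eps+O(\eps/\sqrt L)$, that is,
\[
v\cdot\mu\le\eps L/\lambda_r+O(\eps\sqrt L).
\]
This bounds the norm of the projection of $\mu$ onto $V^\perp$. Adding the two errors proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-sharp}]
Fix a small $\eps$. Since $\alpha>r$, we have $n^{-\alpha}\le\tau_{2r}$ for large $n$. Theorem~\ref{thm:sharp-alg} then gives $\mathrm{err}_\alpha(\eps)\le\eps L/\lambda_r+O_r(\eps\sqrt L)$.

For the lower bound, fix $\eta\in(0,1)$ and $\beta<\beta'<1-\alpha/(r+1)$, and let $j=\lceil n^{\beta'}\rceil$. For large $n$ we have $\eps^{-C'}(7j/n)^{r+1}\le n^{-\alpha}$ and $e^j/4>\exp(n^\beta)$. If $\eps$ is small in terms of $r$ and $\eta$, Theorem~\ref{thm:sharp-lb} rules out error $(1-\eta)\eps L/\lambda_r$ with $\exp(n^\beta)$ queries of tolerance $n^{-\alpha}$. Let $\eps\to0$, and then $\eta\to0$.
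\end{proof}

\end{document}
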